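\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Near-Optimal AC Dispatch and Storage Operation in Polynomial Time on Separable Meshed Networks with Priced Imbalances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online algorithms for networked storage solve one optimal power flow problem per period. With AC power flow this problem is NP-hard, and the standard global guarantees require small treewidth or an exact convex relaxation. This paper gives a guarantee that requires neither. We use the polar AC model with a common voltage band, hard current and angle limits, and a Lipschitz cost of imbalance at every bus. On every such network, the duality gap of a decomposition into clusters is shown to be a small fraction of the price-weighted network capacity whenever most of that capacity is electrically far from the tie lines. This leads to a randomized polynomial-time approximation scheme for separable networks, which include bounded-degree planar networks without long chains of electrically short lines. The scheme meets all voltage and line limits exactly, and its expected cost exceeds the global optimum by at most $\varepsilon$ times the price-weighted capacity. For i.i.d.\ disturbances, the sub-optimality bound of the Online Modified Greedy storage algorithm then holds under AC power flow with this one added term. If injections must instead lie in given convex sets, finding a nearly feasible operating point is NP-hard on the same networks. Nevertheless, for feasible instances, $O(\log n)$ operating points whose average is nearly feasible can be found in polynomial time, and storage at every bus can absorb the deviations. The main tool is a randomized rule that merges many phase angle profiles into one that locally copies a single profile and globally follows their mean.
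\end{abstract}

\section{Introduction}
A grid with variable generation can dispose of a surplus in two ways: it can store it for a later period or send it to another bus. Qin, Chow, Yang and Rajagopal \cite{QCYR} showed how to coordinate the two. Their Online Modified Greedy (OMG) algorithm solves one optimal power flow (OPF) problem per period, with the state of charge of each device acting as a price. Its long-run cost is within an explicit bound of the optimum, and its computation can be divided among clusters of buses.

OMG is efficient because it uses the DC approximation. The first open direction listed in \cite{QCYR} is to replace this approximation by the AC equations. The Lyapunov analysis is not the obstacle, since it tolerates nonconvex action sets and additive errors \cite{Neely}. The obstacle is the problem to be solved in each period. AC feasibility is NP-hard on trees \cite{LGV} and strongly NP-hard in general \cite{BV}.

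Earlier work on this problem falls into two groups. The first obtains global guarantees from special structure. Convex relaxations are exact under conditions on the topology and the data \cite{LL,Low}. Approximation schemes exist for radial networks \cite{KCE} and, with a tolerance on the constraints, for networks of bounded treewidth \cite{BM}. The running time of the latter is exponential in the treewidth, which is of order $\sqrt n$ for a square grid with $n$ buses. The second group divides a general network into clusters and coordinates them through multipliers \cite{KB,Erseghe}. Here one can prove convergence to a stationary point \cite{SS}, or compare the Lagrangian bound with other relaxations \cite{ZKZ}. These results do not bound the distance to the global optimum.

This paper gives a global guarantee for methods of the second kind. As in \cite{QCYR}, line limits are hard, while every bus can cover an imbalance at a cost with bounded slope. All buses share one voltage band. Errors are additive and are measured against the price-weighted capacity of the network. There are three contributions.

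First, we bound the duality gap of cluster decomposition on an arbitrary network (Theorem~\ref{thm:gap}). The relative gap tends to zero when all but a vanishing share of the capacity is increasingly far from the tie lines. No condition is placed on resistance-to-reactance ratios, signs of prices, congestion or convexity of costs.

Second, we obtain a randomized polynomial-time approximation scheme for AC dispatch on separable networks (Theorem~\ref{thm:scheme}). These include bounded-degree planar networks without long chains of electrically short lines. We know of no published polynomial-time scheme for this problem on a class of unbounded treewidth. For i.i.d.\ disturbances, the scheme gives a polynomial-time AC version of OMG on these networks, with the bound of \cite{QCYR} plus an arbitrarily small fraction of the capacity (Theorem~\ref{thm:online}). Some restriction on the topology is necessary unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:limits}).

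Third, we show that storage changes the complexity of the problem in which injections must lie in given convex sets. On separable networks, it is NP-hard to meet these constraints within a small constant tolerance at every bus. With suitably rated storage of logarithmic duration at every bus, any fixed tolerance can be met in randomized polynomial time on feasible instances (Theorem~\ref{thm:hard}).

The closest algorithmic work is Baker's method of solving small pieces of a planar graph separately \cite{Baker}, and its extension to hard constraints by Mezei, Wrochna and \v{Z}ivn\'y \cite{MWZ}. That extension joins two solutions across a strip of bounded width. Phase angles cannot be joined in this way. Solutions of adjacent clusters can disagree by an amount proportional to the cluster diameter, and the line limits then force the strip to be as wide as the cluster. The Shapley--Folkman bound \cite{AE} does not help either, because there are more coupling constraints than clusters. We let the clusters agree only on \emph{mean} angles, and then remove the fluctuations inside each cluster. The underlying idea of alternating between two gradients in thin layers comes from laminates in the calculus of variations \cite{Dac}. Exchanging two height functions along level sets is also used for random surfaces \cite{Shef}. We develop a version for any graph and any number of profiles, with constants that depend on neither.

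Section~\ref{sec:form} describes the model. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:round} the duality bound and the rounding step. Section~\ref{sec:limits} gives three limitations, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
\subsection{Centralized Problem}
The grid is a connected simple graph $G(V,E)$ with $n$ buses. A \emph{profile} $x=(a,\theta)$ gives bus $i$ the voltage $v_i=a_i\exp(\jj\theta_i)$. The angles are real numbers, as in the usual polar formulation. Line $e=ij$ has series admittance $y_e\ne0$, and bus $i$ has shunt admittance $y_i^{\rm sh}$. A profile is \emph{admissible} if, for all buses and lines,
\begin{subequations}\label{eq:adm}
\begin{gather}
1\le a_i\le 1+\alpha,\qquad |\theta_i-\theta_j|\le\theta_e^{\max},\\
|y_e|\,|v_i-v_j|\le I_e^{\max}.
\end{gather}
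\end{subequations}
Here $0\le\alpha\le1$, $0<\theta_e^{\max}\le\pi/2$ and $I_e^{\max}>0$. The unit of voltage is the lower end of the band. The complex power that bus $i$ injects into the network is
\[
\sigma_i(x)=\overline{y_i^{\rm sh}}\,a_i^2+\sum_{e=ij}v_i\,\overline{y_e(v_i-v_j)}.
\]
The devices are those of \cite{QCYR}, with reactive power added.
\begin{itemize}
\item An uncontrolled net supply $\delta_i(t)\in\C$.
\item A storage with level $s_i(t)$, real charging power $u_i(t)$ and retention factor $\lambda_i\in(0,1]$. At a bus without storage, $u_i=0$ and all storage terms are omitted.
\item A balancing resource with output $r_i(t)\in\C$ and continuous cost $g_i(r_i;p_i)$, where $p_i(t)$ is a random price parameter. The cost is $L_i$-Lipschitz in $r_i$. It need not be convex.
\end{itemize}
The controller sees $(\delta(t),p(t))$ before acting in period $t$. Its problem is
\begin{subequations}\label{eq:control}
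\begin{align}
\text{minimize}\quad&\frac1T\,\E\sum_{t=1}^T\sum_{i}g_i(r_i(t);p_i(t))\label{eq:obj}\\
\text{subject to}\quad&\delta_i(t)+r_i(t)=u_i(t)+\sigma_i(x(t)),\label{eq:bal}\\
&s_i(t+1)=\lambda_is_i(t)+u_i(t),\\
&U_i^{\min}\le u_i(t)\le U_i^{\max},\\
&S_i^{\min}\le s_i(t)\le S_i^{\max},\label{eq:soc}\\
&x(t)\text{ is admissible},
\end{align}
\end{subequations}
with $s(1)$ given and within its limits. Let $J^\star$ be the infimum, over feasible policies, of the limit inferior of \eqref{eq:obj} as $T\to\infty$.

Each period will lead to an \emph{AC dispatch problem}
\begin{equation}\label{eq:opf}
\Phi^\star=\min_{x\text{ admissible}}\Phi(x),\qquad \Phi(x)=\sum_i\phi_i(\sigma_i(x)),
\end{equation}
where $\phi_i:\C\to\mathbb R$ is $L_i$-Lipschitz. Define
\[
F_i=|y_i^{\rm sh}|+\sum_{e\ni i}I_e^{\max},\qquad w(A)=\sum_{i\in A}L_iF_i .
\]
We call $w(V)$ the \emph{price-weighted capacity}. Since $a_i\le2$, any two admissible profiles satisfy
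\begin{equation}\label{eq:range}
|\sigma_i(x)-\sigma_i(x')|\le4F_i .
\end{equation}

\subsection{Clusters and Electrical Distance}
Put $c_e=I_e^{\max}/|y_e|$. The \emph{length} $\gamma_e$ of line $e$ is the largest $\gamma\in[0,\theta_e^{\max}]$ with $2\sin(\gamma/2)\le c_e$. This is the largest angle difference the line permits when both magnitudes equal $1$. It satisfies $\gamma_e\le1.12\,c_e$. The identity
\begin{equation}\label{eq:chord}
|v_i-v_j|^2=(a_i-a_j)^2+4a_ia_j\sin^2\frac{\theta_i-\theta_j}{2}
\end{equation}
shows that every admissible profile has $|\theta_i-\theta_j|\le\gamma_e$. Let $d$ be the shortest-path metric for these lengths, and put
\[
\gb=\max\{\alpha,\ \max_e\gamma_e\}.
\]

Consider a partition of the buses into connected clusters $V_\ell$, each with a reference bus $o_\ell\in V_\ell$. A \emph{tie line} joins two clusters. We write $d_i$ for the distance from $i$ to the nearest end of a tie line, with $d_i=\infty$ if there is none. The \emph{extended cluster} consists of all lines that meet $V_\ell$ and the set $V_\ell^+$ of their ends. A \emph{local profile} is a profile on $V_\ell^+$ that satisfies \eqref{eq:adm} on the extended cluster and has $\theta_{o_\ell}=0$. It determines $\sigma_i$ for $i\in V_\ell$. We call it \emph{$\eta$-strict} if $|v_i-v_j|\le(1-\eta)c_e$ on all these lines.

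\begin{definition}[Separability]\label{def:sep}
A family of networks is \emph{separable} if the following holds for all $R\ge1$ and $\eta>0$. There is a number $N$ and a randomized polynomial-time algorithm that partitions any network of the family so that $|V_\ell^+|\le N$ for all $\ell$ and
\[
\Prob(d_i<R\gb)\le\eta\quad\text{for every bus }i .
\]
\end{definition}

\begin{lemma}[Separable Families]\label{lem:sep}
Fix integers $\kappa$ and $\Delta$. Consider networks in which every simple path of $\kappa$ lines has length at least $\gb$. Each of the following further conditions defines a separable family.
\begin{enumerate}[(a)]
\item All degrees are at most $\Delta$, and $G$ is planar or, more generally, excludes a fixed minor.
\item The buses are given positions in the plane, with at most $\Delta$ in any unit square and with adjacent buses at most one unit apart. Lines may cross.
\end{enumerate}
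\end{lemma}

The path condition holds if $\gb/\min_e\gamma_e\le\kappa$. It also allows arbitrarily short lines, such as bus ties, as long as they do not form long chains.

\section{Online Modified Greedy Algorithm under AC Power Flow}\label{sec:alg}
\subsection{Algorithm}
\noindent{\bf Input Data.}
Besides the network and the devices, the algorithm takes an accuracy $\varepsilon\in(0,1]$ and numbers $\Dl_i<\Du_i$ such that
\[
\Dl_i\,h\le g_i(r+h;p)-g_i(r;p)\le\Du_i\,h
\]
for all $r$, $p$ and real $h\ge0$. It does not use the distribution of the disturbances. Set $\eta=\varepsilon/36$.

\medskip\noindent{\bf Offline Phase.}
For each storage, choose a weight $W_i>0$ and a shift $\Gamma_i$ in the range prescribed in \cite{QCYR}:
\begin{subequations}\label{eq:shift}
\begin{align}
\lambda_i\Gamma_i&\ge-W_i\Dl_i+U_i^{\max}-S_i^{\max},\label{eq:shifta}\\
\lambda_i\Gamma_i&\le-W_i\Du_i+U_i^{\min}-S_i^{\min}.\label{eq:shiftb}
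\end{align}
\end{subequations}
Draw a partition as in Definition~\ref{def:sep} with $R=36/\eta^3$. For each cluster, build the list $\mathcal L_\ell$ given by the next lemma.

\begin{lemma}[Local Lists]\label{lem:list}
Let $0<\eta\le1/2$ and $|V_\ell^+|\le N$. In $(N/\eta)^{O(N)}$ operations one can build a list $\mathcal L_\ell$ of $\eta$-strict local profiles with the following property. For every local profile $x$ there is an $x'\in\mathcal L_\ell$ such that, for all $i\in V_\ell$,
\[
|\sigma_i(x')-\sigma_i(x)|\le24\eta F_i,\qquad|\theta_i'-(1-2\eta)\theta_i|\le\gb/2 .
\]
\end{lemma}

\medskip\noindent{\bf Online Phase.}
In each period, put $\pi_i=\lambda_i(s_i+\Gamma_i)/W_i$ and
\begin{equation}\label{eq:phi}
\phi_i(\sigma)=\min_{U_i^{\min}\le u\le U_i^{\max}}\big[\pi_iu+g_i(u+\sigma-\delta_i;p_i)\big].
\end{equation}
This function is $L_i$-Lipschitz. Then carry out three steps.

\emph{Step 1.} Find probability distributions $\mu_\ell$ on $\mathcal L_\ell$ and a vector $z\in\mathbb R^n$ that solve the linear program
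\begin{subequations}\label{eq:lp}
\begin{align}
\text{minimize}\quad&\sum_\ell\E_{\mu_\ell}\sum_{i\in V_\ell}\phi_i(\sigma_i(x))\label{eq:lpobj}\\
\text{subject to}\quad&|z_i-z_j|\le(1-\eta)\gamma_e,\quad e=ij\in E,\label{eq:lpz}\\
&\big|\E_{\mu_\ell}\langle\theta_i\rangle-(z_i-z_{o_\ell})\big|\le\gb,\quad i\in V_\ell.\label{eq:lpmean}
\end{align}
\end{subequations}
Here $\langle\cdot\rangle$ rounds to the nearest multiple of $\gb$.

\emph{Step 2.} Round $(\mu,z)$ to one profile $\hat x$ of the whole network, as described in Section~\ref{sec:rounding}.

\emph{Step 3.} Let $u_i$ be a minimizer in \eqref{eq:phi} for $\sigma=\sigma_i(\hat x)$, and obtain $r_i$ from \eqref{eq:bal}. If $\pi_i+\Dl_i\ge0$, the minimand is nondecreasing and we choose $u_i=U_i^{\min}$. If $\pi_i+\Du_i\le0$, it is nonincreasing and we choose $u_i=U_i^{\max}$.

\subsection{Performance Guarantees}
In running times we count as one operation an arithmetic step, an evaluation of an elementary function, a uniform random draw, and an evaluation of a bus cost. The last includes the scalar minimization in \eqref{eq:phi}.

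\begin{theorem}[Approximation Scheme]\label{thm:scheme}
Fix a separable family and $\varepsilon\in(0,1]$. For every network of the family and all $L_i$-Lipschitz costs $\phi_i$, Steps 1 and 2 return a profile $\hat x$ that is always admissible and satisfies
\begin{equation}\label{eq:scheme}
\E\,\Phi(\hat x)\le\Phi^\star+\varepsilon\,w(V).
\end{equation}
The expectation is over the partition and the rounding. Apart from drawing the partition, the algorithm takes $(N/\eta)^{O(N)}n^{O(1)}$ operations, where $N$ depends only on the family and on $\varepsilon$.
\end{theorem}

For the control problem we use the assumptions of \cite{QCYR}.

\begin{assumption}\label{ass}
\begin{enumerate}[{\bf A}1]
\item The pairs $(\delta(t),p(t))$ are i.i.d.\ over time with compact support. Their dependence across buses is arbitrary.
\item Each storage satisfies $\lambda_iS_i^{\min}+U_i^{\max}\ge S_i^{\min}$ and $\lambda_iS_i^{\max}+U_i^{\min}\le S_i^{\max}$.
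\item Each storage satisfies $U_i^{\max}-U_i^{\min}<S_i^{\max}-S_i^{\min}$, so that \eqref{eq:shift} has a solution.
\end{enumerate}
\end{assumption}

\begin{theorem}[Performance]\label{thm:online}
On a separable family and under Assumption~\ref{ass}, the algorithm satisfies every constraint of \eqref{eq:control} in every period. For fixed $\varepsilon$, its work per period is polynomial in $n$. The limit superior $J$ of its expected average cost satisfies
\begin{equation}\label{eq:online}
J\le J^\star+\sum_i\frac{M_i^u+\lambda_i(1-\lambda_i)M_i^s}{W_i}+\varepsilon\,w(V),
\end{equation}
where
\begin{align*}
M_i^u&=\tfrac12\max_{u\in\{U_i^{\min},U_i^{\max}\}}\big(u+(1-\lambda_i)\Gamma_i\big)^2,\\
M_i^s&=\max_{s\in\{S_i^{\min},S_i^{\max}\}}(s+\Gamma_i)^2 .
\end{align*}
\end{theorem}

The sum in \eqref{eq:online} is the bound obtained in \cite{QCYR} for DC networks. For ideal storage with fixed power limits and the largest permitted $W_i$, it tends to zero as the energy capacities grow.

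We next replace priced imbalances by constraints. Let $Z_i\subseteq\C$ be the set of injections that the generators and loads at bus $i$ can supply. Computing a distance to $Z_i$ counts as one operation.

\begin{theorem}[Hard Injection Limits]\label{thm:hard}
Fix a separable family and $\varepsilon\in(0,1]$. Let each $Z_i$ be closed and convex, and each $\phi_i$ convex and $L_i$-Lipschitz. Suppose that some admissible profile has $\sigma_i\in Z_i$ for all $i$, and let $\Phi_Z^\star$ be the least cost of such a profile. A randomized polynomial-time algorithm returns $K=\lceil64\varepsilon^{-2}\ln(n+1)\rceil$ admissible profiles $x^1,\dots,x^K$. With probability at least $n/(n+1)$, their mean injections $m_i=\frac1K\sum_k\sigma_i(x^k)$ satisfy
\begin{gather*}
\dist(m_i,Z_i)\le\varepsilon F_i\quad\text{for every bus }i,\\
\sum_i\phi_i(m_i)\le\Phi_Z^\star+\varepsilon\,w(V).
\end{gather*}
\end{theorem}

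\begin{remark}[Role of Storage]
Let the network cycle through $x^1,\dots,x^K$ while the generators and loads at bus $i$ supply the constant power $m_i$. An ideal storage takes the real part of $m_i-\sigma_i(x^k)$, and its converter takes the imaginary part. These differences sum to zero over a cycle. By \eqref{eq:range}, a power rating of $4F_i$ and an energy capacity of $2KF_i$ suffice. Without storage one needs $K=1$, which is NP-hard for a constant $\varepsilon$ by Theorem~\ref{thm:limits}(ii).
\end{remark}

\begin{remark}[Size of the Constants]
The number $N$ is polynomial in $\kappa/\varepsilon$ in case (b) of Lemma~\ref{lem:sep}, and exponential in such a polynomial in case (a). The theorems establish polynomial dependence on $n$. We do not claim that exhaustive lists are practical.
\end{remark}

\section{Distributed Dispatch via Cluster Decomposition}\label{sec:round}
\subsection{The Duality Gap}
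Give each cluster its own local profile and require the copies to agree. Dualize the conditions on angles and drop those on magnitudes. By the minimax theorem, the best Lagrangian bound equals
\begin{equation}\label{eq:dual}
\begin{split}
\Phi^{\rm D}=\min_{\mu,z}\ &\sum_\ell\E_{\mu_\ell}\sum_{i\in V_\ell}\phi_i(\sigma_i(x))\\
\text{s.t. }\ &\E_{\mu_\ell}\theta_i=z_i-z_{o_\ell},\quad i\in V_\ell^+,
\end{split}
\end{equation}
where $\mu_\ell$ ranges over distributions on the compact set of all local profiles. Dualizing the magnitudes or the tie-line flows as well gives a bound between $\Phi^{\rm D}$ and $\Phi^\star$, so the next theorem also covers those variants.

\begin{theorem}[Duality Gap]\label{thm:gap}
For every network of Section~\ref{sec:form}, every partition into connected clusters, all $L_i$-Lipschitz costs and every $\eta\in(0,1/2]$,
\begin{equation}\label{eq:gap}
0\le\Phi^\star-\Phi^{\rm D}\le32\eta\,w(V)+4\,w\big(\{i:d_i<36\gb/\eta^3\}\big).
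\end{equation}
\end{theorem}

Separability is not assumed here. As an example, take a square lattice with identical lines of length $\gamma$, no shunts and equal $L_i$, and divide it into $k\times k$ blocks. The last term of \eqref{eq:gap} is $O(\gb/(\gamma\eta^3k))\,w(V)$. The gap is therefore $O((\gb/(\gamma k))^{1/4})\,w(V)$, whatever the size of the lattice.

\subsection{Rounding}\label{sec:rounding}
The input is a vector $z$ and a distribution $\mu_\ell$ on local profiles for each cluster. We write $(a^x,\theta^x)$ for the components of a profile $x$. Put
\[
\rho=3\gb/\sqrt\eta,\qquad\Lambda=5\rho/\eta,\qquad\Lambda_k=(5/4)^k\Lambda .
\]
Let $\tau_k$ be the triangle wave of period $4\Lambda_k$ with $\tau_k(t)=t$ on $[-\Lambda_k,\Lambda_k]$ and $\tau_k(t)=2\Lambda_k-t$ on $[\Lambda_k,3\Lambda_k]$. Each cluster performs three tasks.

\emph{1) Merge.} Take a complete binary tree of depth $h=\lceil2\log_2|V_\ell|\rceil$. Each node of the tree holds an angle $\Theta_i$ and a label $\xi(i)$ for every $i\in V_\ell$. A label is a local profile. Each leaf draws an independent sample $x$ from $\mu_\ell$ and sets $\Theta=\theta^x$ and $\xi\equiv x$. A node at depth $k<h$, whose children hold $(\Theta',\xi')$ and $(\Theta'',\xi'')$, draws an independent $\omega$ uniformly from $[0,4\Lambda_k)$ and sets
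\begin{equation}\label{eq:merge}
t_i=\frac{\Theta_i'-\Theta_i''}{2}+\omega,\qquad\Theta_i=\frac{\Theta_i'+\Theta_i''}{2}+\tau_k(t_i).
\end{equation}
It sets $\xi(i)=\xi'(i)$ if $\tau_k$ has right derivative $+1$ at $t_i$, and $\xi(i)=\xi''(i)$ otherwise. From now on $(\Theta,\xi)$ denotes the pair at the root.

\emph{2) Clip the angles.} Set
\begin{equation}\label{eq:clip}
\hat\theta_i=\med\{z_i-\eta d_i,\ z_{o_\ell}+\Theta_i,\ z_i+\eta d_i\}.
\end{equation}

\emph{3) Lower the magnitudes.} Call a line $ij$ \emph{clean} if its ends lie in the same cluster, have the same label $x$, and satisfy $\hat\theta_i-\hat\theta_j=\theta_i^x-\theta_j^x$. Let $X$ be the set of ends of the lines that are not clean, and set
\begin{equation}\label{eq:lower}
\hat a_i=\min\{a_i^{\xi(i)},\ 1+\sqrt\eta\,d(i,X)\}.
\end{equation}
The output is $\hat x=(\hat a,\hat\theta)$.

On a rising piece of the wave, \eqref{eq:merge} gives $\Theta'$ plus a constant, and on a falling piece it gives $\Theta''$ plus a constant. A constant shift of angles does not change any power flow. The merged angles thus behave locally like those of one child, yet stay within $\Lambda_k$ of the average of the two. Merges deep in the tree can use long waves, because their deviations are averaged out on the way to the root.

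\begin{lemma}[Rounding]\label{lem:round}
Let $0<\eta\le1/2$. Suppose that each $\mu_\ell$ is supported on $\eta$-strict local profiles, that $z$ satisfies \eqref{eq:lpz}, and that
\begin{equation}\label{eq:tol}
|\E_{\mu_\ell}\theta_i-(z_i-z_{o_\ell})|\le2\gb,\qquad i\in V_\ell .
\end{equation}
Then $\hat x$ is always admissible. For each $i\in V_\ell$, the label $\xi(i)$ has law $\mu_\ell$. If $d_i\ge36\gb/\eta^3$, then
\[
\Prob\big(\sigma_i(\hat x)\ne\sigma_i(\xi(i))\big)\le2\eta .
\]
\end{lemma}

\subsection{Cluster-based Implementation}
Rounding needs no messages between clusters. A path that leaves a cluster first meets the end of a tie line, so both $d_i$ and $d(i,X)$ can be computed locally.

Program \eqref{eq:lp} separates by cluster once each controller keeps a copy of $z$ at the far ends of its tie lines. It is convex, so the two-block alternating direction method of multipliers applies \cite{Boyd}, as it does in \cite{QCYR}. Exact consensus is not needed for admissibility. Suppose that each controller meets its own constraints, and that on every tie line $e$ the copies are within $\eta\gamma_e/2$ of the owners' values. The owners' values then satisfy the hypotheses of Lemma~\ref{lem:round} with $\eta/2$ in place of $\eta$. The running time in Theorem~\ref{thm:scheme} refers to a centralized solution of \eqref{eq:lp}.

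\section{Limits of the Guarantees}\label{sec:limits}
Three families of examples show why the results restrict the topology, allow an error proportional to $w(V)$, and use a network-wide coordination step.

\begin{theorem}[Limits]\label{thm:limits}
There is a constant $\varepsilon_0>0$ for which the following hold.
\begin{enumerate}[(i)]
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns admissible profiles satisfying \eqref{eq:scheme} with $\varepsilon=\varepsilon_0$ on all networks of maximum degree three, even with identical lines and linear costs.
\item Consider the planar networks of Lemma~\ref{lem:sep}(a) with $\Delta=12$ and $\kappa=2$, and closed convex sets $Z_i$. It is NP-hard to distinguish the case where some admissible profile has $\sigma_i\in Z_i$ for all $i$ from the case where every admissible profile has $\dist(\sigma_i,Z_i)>10^{-4}F_i$ for some $i$. Unless $\mathrm{NP}=\mathrm{RP}$, the guarantee of Theorem~\ref{thm:scheme} cannot be achieved on these networks in time polynomial in $n$ and $1/\varepsilon$.
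\item For every $k$ there is a ring of $4k$ identical lossless lines with the following property. Suppose that a rule always returns an admissible profile, and that the law of the angle difference on each line depends only on the costs within $k/8$ hops. Then, for some convex costs, its expected cost is at least $\Phi^\star+\varepsilon_0w(V)$.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Directions}\label{sec:concl}
When imbalances are priced at every bus, the nonconvexity of AC dispatch can be handled inside clusters. Between large clusters it is enough to agree on mean phase angles, which is a convex problem. On separable networks this gives an additive approximation scheme and, for i.i.d.\ disturbances, an efficient storage controller under AC power flow.

Several questions remain. (i) Our model has a common voltage band and no off-nominal transformer ratios, and the running time guarantee excludes long chains of very short lines. We do not know whether these restrictions can be removed. (ii) The rule \eqref{eq:merge} merges one angle per bus, so it applies only after the periods have been decoupled. Removing the storage term from \eqref{eq:online} would need a further idea. (iii) The exponent $1/4$ in the lattice example is not known to be sharp, and the rounding step has not been tested numerically.

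\appendices

\section{Proofs of Lemmas \ref{lem:sep} and \ref{lem:list}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:sep}]
Put $t=\kappa\lceil R\rceil$. A simple path of length less than $R\gb$ has fewer than $t$ lines. So $d_i<R\gb$ implies that the partition splits the ball of $t$ hops around $i$. Breaking a part into its connected components creates no new tie line, so we need not ensure connectivity.

For (a) we use the padded decomposition theorem \cite{KPR,AGGNT}. For each excluded minor there is a constant $C$ with the following property. For any $D$, the graph can be partitioned in randomized polynomial time so that any two buses of a part are at most $D$ hops apart in $G$, and each ball of $t$ hops is split with probability at most $Ct/D$. Take $D=\lceil Ct/\eta\rceil$. An extended cluster then has at most $(\Delta+1)^{D+1}$ buses.

For (b), use a uniformly shifted square grid of side $D=\lceil4t/\eta\rceil$. A ball of $t$ hops lies in a square of side $2t$, so it is split with probability at most $4t/D$. An extended cluster has at most $\Delta(D+2)^2$ buses.
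\end{IEEEproof}

We next record how injections respond to a change of profile. The power entering line $e=ij$ at $i$ is
\[
\bar y_e\big[a_i(a_i-a_j)+a_ia_j\big(1-\exp(\jj(\theta_i-\theta_j))\big)\big].
\]
In an admissible profile, both $|a_i-a_j|$ and $|1-\exp(\jj(\theta_i-\theta_j))|$ are at most $c_e$, by \eqref{eq:chord}. Pass to another admissible profile. Suppose that each magnitude changes by at most $A_1$, that $a_i-a_j$ changes by at most $A_2$, and that $\theta_i-\theta_j$ changes by at most $A_3$. Since magnitudes are at most $2$, the power changes by at most
\begin{equation}\label{eq:pert}
|y_e|\,(5c_eA_1+2A_2+4A_3).
\end{equation}
The shunt term changes by at most $4A_1|y_i^{\rm sh}|$.

\begin{lemma}[Contraction]\label{lem:contract}
Let $0<\eta\le1/2$ and let $x$ be a local profile. Define $\tilde x$ by $\tilde a=1+(1-2\eta)(a-1)$ and $\tilde\theta=(1-2\eta)\theta$. Then $\tilde x$ is a $\frac32\eta$-strict local profile, and $|\sigma_i(\tilde x)-\sigma_i(x)|\le24\eta F_i$ for $i\in V_\ell$.
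\end{lemma}
\begin{IEEEproof}
For $0\le t\le\pi/4$ we have $t\cos t\ge\frac\pi4\sin t$. By concavity,
\[
\sin((1-2\eta)t)\le\sin t-2\eta t\cos t\le(1-\tfrac32\eta)\sin t .
\]
Magnitudes do not increase, and their differences shrink by the factor $1-2\eta$. Strictness follows from \eqref{eq:chord}. For the injections, use \eqref{eq:pert} with $A_1=2\eta$, $A_2=2\eta c_e$ and $A_3=2\eta\gamma_e\le2.24\eta c_e$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:list}]
Let $q=\lceil100N/\eta\rceil$. Suppose that a function on the extended cluster changes by at most $l_e>0$ across each line $e$. Fix a minimum spanning tree for the weights $l_e$, and round the increment on each tree line to the nearest multiple of $l_e/q$. There are at most $(2q+1)^{N-1}$ possible outcomes. The tree path between the ends of any line $e$ uses only lines of weight at most $l_e$. So the increment across $e$ changes by at most $Nl_e/q\le\eta l_e/100$. Values relative to $o_\ell$ change by at most $\eta\max_el_e/100$.

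Let $\tilde x$ be the contraction of $x$. Apply this rounding to $\tilde\theta$ with $l_e=\gamma_e$, keeping $\theta'_{o_\ell}=0$. The result $\theta'$ satisfies the angle limits and the second inequality of the lemma. If $\alpha=0$, put $a'=1$. Otherwise apply the rounding to $\tilde a$ with $l_e=\min(c_e,\alpha)$. Choose $a'_{o_\ell}\in1+(\eta\alpha/100)\mathbb Z$ so that it exceeds $\tilde a_{o_\ell}$ by between $\eta\alpha/100$ and $2\eta\alpha/100$. Then
\[
\tilde a\le a'\le\tilde a+0.03\eta\alpha\le1+\alpha .
\]

By \eqref{eq:chord}, $|v_i-v_j|$ is the Euclidean norm of
\[
\big(a_i-a_j,\ 2\sqrt{a_ia_j}\sin((\theta_i-\theta_j)/2)\big).
\]
From $\tilde x$ to $x'$, the first entry changes by at most $0.01\eta c_e$. The second changes by at most $0.03\eta c_e+0.02\eta\gamma_e$. The total is less than $\eta c_e/2$, so $x'$ is $\eta$-strict. Comparing $x'$ with $x$, we may use \eqref{eq:pert} with $A_1=2\eta$, $A_2=2.01\eta c_e$ and $A_3=2.01\eta\gamma_e$. This gives the first inequality of the lemma.

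The trees and grids do not depend on $x$. Enumerate the at most $(2q+1)^{2N}$ candidates and keep those that are $\eta$-strict local profiles.
\end{IEEEproof}

\section{Proofs of Lemma \ref{lem:round} and Theorem \ref{thm:gap}}
We first analyze the merge. Fix $i\in V_\ell$. Let $B$ be the set of buses joined to $i$ by a path of length at most $\rho$ inside $V_\ell$. Call a pair $(\Theta,\xi)$ \emph{coherent} if $\xi$ equals a single profile $x$ on $B$ and $\Theta-\theta^x$ is constant on $B$.

\begin{lemma}[Merging]\label{lem:merge}
The pair at the root has the following properties.
\begin{enumerate}[(a)]
\item $\Theta$ changes by at most $\gamma_e$ across each line $e$ inside $V_\ell$.
\item $\xi(i)$ has law $\mu_\ell$.
\item The pair is coherent with probability at least $1-\eta$.
\item $\E\Theta_i=\E_{\mu_\ell}\theta_i$ and $\Var\Theta_i\le\frac{32}{21}\Lambda^2+\gb^2$.
\end{enumerate}
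\end{lemma}
\begin{IEEEproof}
We argue from the leaves to the root. The two children of a node are independent and identically distributed.

(a) The wave $\tau_k$ is $1$-Lipschitz. If the children have increments $b'$ and $b''$ across a line, the parent has increment $\frac12(b'+b'')+\frac\beta2(b'-b'')$ for some $\beta\in[-1,1]$. This is a convex combination of $b'$ and $b''$.

(b) Given the children, $t_i$ is uniform modulo $4\Lambda_k$. So the child that supplies the label at $i$ is chosen by a fair coin that is independent of both children.

(c) Let $p_k$ be the probability that a node at depth $k$ is not coherent. Then $p_h=0$. By (a), $|t_j-t_i|\le\rho$ for $j\in B$. The corners of $\tau_k$ are $2\Lambda_k$ apart, so $t_i$ is within $\rho$ of a corner with probability at most $\rho/\Lambda_k$. If it is not, the parent agrees on $B$ with the child chosen at $i$, up to a constant shift of angles. By the independence noted in (b), that child fails to be coherent with probability $p_{k+1}$. Hence $p_k\le p_{k+1}+\rho/\Lambda_k$, and
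\[
p_0\le\frac\rho\Lambda\sum_{k\ge0}\Big(\frac45\Big)^k=\eta .
\]

(d) Given the children, $\tau_k(t_i)$ is uniform on $[-\Lambda_k,\Lambda_k]$. So the mean is preserved, and the variances $\nu_k$ at depth $k$ satisfy $\nu_k=\nu_{k+1}/2+\Lambda_k^2/3$. At a leaf, $|\theta_i|\le|V_\ell|\gb$, because $V_\ell$ is connected and $\theta_{o_\ell}=0$. Therefore
\[
\nu_0\le\frac{\Lambda^2}{3}\sum_{k\ge0}\Big(\frac{25}{32}\Big)^k+2^{-h}|V_\ell|^2\gb^2\le\frac{32}{21}\Lambda^2+\gb^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}, admissibility]
Across a line $e$ inside a cluster, each of the three arguments in \eqref{eq:clip} changes by at most $\gamma_e$. This follows from \eqref{eq:lpz} and Lemma~\ref{lem:merge}(a). The same bound then holds for their median. (If there are no tie lines, the median is simply the middle argument.) At both ends of a tie line we have $d_i=0$, hence $\hat\theta_i=z_i$. Thus $|\hat\theta_i-\hat\theta_j|\le\gamma_e$ on every line. The magnitudes \eqref{eq:lower} lie in $[1,1+\alpha]$.

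It remains to check the currents. If $e=ij$ is not clean, then $\hat a_i=\hat a_j=1$, and the limit holds by the definition of $\gamma_e$. If $e$ is clean with label $x$, then $\hat a\le a^x$ at both ends and
\[
|\hat a_i-\hat a_j|\le\max\{|a_i^x-a_j^x|,\ \sqrt\eta\,\gamma_e\}.
\]
Since $x$ is $\eta$-strict, \eqref{eq:chord} gives
\[
|\hat v_i-\hat v_j|^2\le(1-\eta)^2c_e^2+\eta\gamma_e^2\le c_e^2 ,
\]
where we used $\gamma_e^2\le1.26c_e^2$ and $\eta\le1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}, injections]
The law of $\xi(i)$ is given by Lemma~\ref{lem:merge}(b). Let $d_i\ge36\gb/\eta^3$. Then $d_i>\rho$, so $B$ is the whole ball of radius $\rho$ around $i$ in $G$.

Put $Y_j=z_{o_\ell}+\Theta_j-z_j$. By Lemma~\ref{lem:merge}(d) and \eqref{eq:tol},
\[
\E Y_i^2\le\tfrac{32}{21}\Lambda^2+5\gb^2\le2\Lambda^2=450\gb^2/\eta^3 .
\]
Also $\eta d_i-3\rho\ge27\gb/\eta^2$. By Markov's inequality, the event $|Y_i|\le\eta d_i-3\rho$ has probability at least $1-\eta$. With probability at least $1-2\eta$, this event occurs and the pair $(\Theta,\xi)$ is coherent. Assume both, and let $x=\xi(i)$.

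For $j\in B$ we have
\[
|Y_j|\le|Y_i|+2\rho\le\eta d_i-\rho\le\eta d_j .
\]
So \eqref{eq:clip} gives $\hat\theta_j=z_{o_\ell}+\Theta_j$ on $B$, and every line with both ends in $B$ is clean. No line is longer than $\gb$, so $d(i,X)>\rho-\gb$. If $j$ is $i$ or a neighbor of $i$, it follows that
\[
d(j,X)>\rho-2\gb\ge\alpha/\sqrt\eta ,
\]
and hence $\hat a_j=a_j^x$. The magnitudes and angle differences that determine $\sigma_i$ are therefore the same in $\hat x$ and in $x$.
\end{IEEEproof}

Let $Q=\{i:d_i<36\gb/\eta^3\}$. Under the hypotheses of Lemma~\ref{lem:round}, that lemma and \eqref{eq:range} give
\begin{equation}\label{eq:loss}
\begin{split}
\E\,\Phi(\hat x)\le{}&\sum_\ell\E_{\mu_\ell}\sum_{i\in V_\ell}\phi_i(\sigma_i(x))\\
&+8\eta\,w(V)+4\,w(Q).
\end{split}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Restricting an optimal profile to the extended clusters, and shifting its angles in each, shows that $\Phi^{\rm D}\le\Phi^\star$.

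Let $(\mu,z)$ solve \eqref{eq:dual}. Each line $e=ij$ belongs to an extended cluster, so $|z_i-z_j|=|\E_{\mu_\ell}(\theta_i-\theta_j)|\le\gamma_e$. Contract every local profile as in Lemma~\ref{lem:contract}, and replace $z$ by $(1-2\eta)z$. The contraction is linear in the angles, so the equalities in \eqref{eq:dual} are preserved. The hypotheses of Lemma~\ref{lem:round} now hold, and the objective has increased by at most $24\eta\,w(V)$. The rounded profile is admissible, so $\Phi^\star\le\E\,\Phi(\hat x)$. Now apply \eqref{eq:loss}.
\end{IEEEproof}

\section{Proofs of Theorems \ref{thm:scheme}, \ref{thm:online} and \ref{thm:hard}}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:scheme}]
Let $x^\star$ solve \eqref{eq:opf}. Take $z=(1-2\eta)\theta^\star$. Let $\mu_\ell$ be the point mass at the member of $\mathcal L_\ell$ that Lemma~\ref{lem:list} assigns to the local profile of $x^\star$. This pair is feasible for \eqref{eq:lp}, with value at most $\Phi^\star+24\eta\,w(V)$.

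Constraint \eqref{eq:lpmean} implies \eqref{eq:tol}. So Lemma~\ref{lem:round} applies to the solution of \eqref{eq:lp}. For a fixed partition, \eqref{eq:loss} yields
\begin{equation}\label{eq:cond}
\E\,\Phi(\hat x)\le\Phi^\star+\mathcal E,\qquad\mathcal E=32\eta\,w(V)+4\,w(Q).
\end{equation}
The mean of $\mathcal E$ over partitions is at most $36\eta\,w(V)=\varepsilon\,w(V)$.

The program has $n(N/\eta)^{O(N)}$ variables and constraints. In the variables $\mu$ and $z/\gb$, its matrix has integer entries of absolute value at most $N$. Tardos's algorithm \cite{Tardos} solves a linear program in a number of arithmetic operations polynomial in the encoding length of the matrix alone. Rounding uses at most $2N^2$ samples per cluster.
\end{IEEEproof}

The next proof adapts the argument of \cite{QCYR,Neely}. Feasibility survives the approximation because Step 3 optimizes $u_i$ exactly after the voltages are fixed.

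\begin{IEEEproof}[Proof of Theorem~\ref{thm:online}, feasibility]
Only \eqref{eq:soc} needs proof. Assume that it holds in the current period, and omit the index $i$. If $u=U^{\min}$, then $\lambda s+u\le S^{\max}$ by {\bf A}2. Otherwise Step 3 implies $\pi+\Dl<0$, so \eqref{eq:shifta} gives
\[
\lambda s<-W\Dl-\lambda\Gamma\le S^{\max}-U^{\max}.
\]
Thus the upper limit holds in the next period. Similarly, either $u=U^{\max}$ and {\bf A}2 applies, or $\pi+\Du>0$ and \eqref{eq:shiftb} gives $\lambda s>S^{\min}-U^{\min}$. This proves the lower limit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:online}, performance]
For a fixed vector $\pi$, let $H(\pi)$ be the expectation over one disturbance of the optimum \eqref{eq:opf} with costs \eqref{eq:phi}. Every feasible policy satisfies, in every period,
\[
H(\pi)\le\E\sum_i\big[g_i(r_i(t);p_i(t))+\pi_iu_i(t)\big].
\]
By the storage dynamics, the average of $\E u_i(t)$ over $T$ periods is $(1-\lambda_i)\bar s_i+O(1/T)$ for some $\bar s_i\in[S_i^{\min},S_i^{\max}]$. Average over $t$, let $T\to\infty$, and minimize over policies. This gives
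\begin{equation}\label{eq:H}
H(\pi)+\sum_i(1-\lambda_i)\pi_i\Gamma_i\le J^\star+\sum_i(1-\lambda_i)|\pi_i|\sqrt{M_i^s}.
\end{equation}

Now consider the algorithm, and put $\Psi(t)=\sum_i(s_i(t)+\Gamma_i)^2/(2W_i)$. Expanding the square gives
\[
\Psi(t+1)-\Psi(t)\le\sum_i\Big[\frac{M_i^u}{W_i}+\pi_i(t)\big(u_i(t)+(1-\lambda_i)\Gamma_i\big)\Big].
\]
Condition on the partition and on the past. By {\bf A}1 and \eqref{eq:cond}, the conditional mean of $\sum_i[g_i+\pi_i(t)u_i(t)]$ is at most $H(\pi(t))+\mathcal E$. Feasibility gives $|\pi_i(t)|\le\lambda_i\sqrt{M_i^s}/W_i$. Combining these bounds with \eqref{eq:H} and taking expectations,
\begin{multline*}
\E\Big[\Psi(t+1)-\Psi(t)+\sum_ig_i(r_i(t);p_i(t))\Big]\\
\le J^\star+\sum_i\frac{M_i^u+\lambda_i(1-\lambda_i)M_i^s}{W_i}+\varepsilon\,w(V).
\end{multline*}
Since $\Psi$ is bounded, averaging over $t$ proves \eqref{eq:online}.
\end{IEEEproof}

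\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Take $\eta=\varepsilon/72$. Delete from each list the profiles with $\dist(\sigma_i,Z_i)>24\eta F_i$ for some $i\in V_\ell$. The listed approximations of a constrained optimum are not deleted. So \eqref{eq:lp} remains feasible, with value at most $\Phi_Z^\star+24\eta\,w(V)$.

Run Steps 1 and 2 independently $K$ times, with a new partition each time. In each run, $\sigma_i(\hat x)\ne\sigma_i(\xi(i))$ with probability at most $3\eta$. By \eqref{eq:range},
\begin{gather*}
\E\dist(\sigma_i(\hat x),Z_i)\le\varepsilon F_i/2,\\
\E\,\Phi(\hat x)\le\Phi_Z^\star+\varepsilon\,w(V)/2 .
\end{gather*}
These random variables range over intervals of length $4F_i$ and $4w(V)$. By Hoeffding's inequality, each of the $n+1$ sample means exceeds the bound in the theorem with probability at most $\exp(-K\varepsilon^2/32)\le(n+1)^{-2}$. Take a union bound. Since $\dist(\cdot,Z_i)$ and $\phi_i$ are convex, the bounds pass to the mean injections.
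\end{IEEEproof}

\section{Proof of Theorem \ref{thm:limits}}
In all three examples $\alpha=0$, $I_e^{\max}=2$, $|y_e|=1$ and $L_i=1$, and there are no shunts. Only the angle limits can bind.

\emph{(i)} Take a connected graph of maximum degree three, with $y_e=1$, $\theta_e^{\max}=\pi/2$ and $\phi_i(\sigma)=-\re\sigma$. Then
\[
\Phi=-2\sum_{ij\in E}\big(1-\cos(\theta_i-\theta_j)\big).
\]
A cut of size $k$ gives $\Phi=-2k$, using the angles $0$ and $\pi/2$. Conversely, given an admissible $\theta$, draw $\omega$ uniformly from $[0,1)$ and split the buses by the parity of $\lfloor2\theta_i/\pi+\omega\rfloor$. Line $ij$ is cut with probability $2|\theta_i-\theta_j|/\pi\ge1-\cos(\theta_i-\theta_j)$. The expected size of the cut is thus at least $-\Phi/2$. We have $w(V)=4|E|$, and the maximum cut has at least $|E|/2$ lines. So \eqref{eq:scheme} gives a cut with expected size at least $1-4\varepsilon$ times the maximum. Maximum cut is APX-hard in graphs of maximum degree three \cite{AK}, and the claim follows.

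\emph{(ii)} It is NP-complete to decide whether a $3$-connected cubic planar graph $G_0$ has a perfect matching cut \cite{BCD}. This is a bipartition in which every vertex has exactly one neighbor on the other side.

Triangulate each face of $G_0$ by a zigzag path of chords. The result $G_1$ has degrees at most $9$. Build a network on these vertices as follows. Each edge of $G_0$ becomes a line with angle limit $\pi/2$. For each edge $ij$ of $G_1$, add an auxiliary bus joined to $i$ and $j$ by lines with angle limit $\pi/4$. All lines have $y_e=1$. The network is planar, its degrees are at most $12$, and it satisfies the path condition with $\kappa=2$. Moreover,
\[
\re\sigma_i=\sum_{j:\,ij\in E}\big(1-\cos(\theta_i-\theta_j)\big).
\]
Put $b=1-\cos(\pi/4)$. Define $Z_i$ by $\re\sigma=2b$ at auxiliary buses, and by $\re\sigma=1+b\deg_{G_1}(i)$ at the other buses.

Given a perfect matching cut, assign the angles $0$ and $\pi/2$ to its two sides and $\pi/4$ to the auxiliary buses. Then $\sigma_i\in Z_i$ for all $i$.

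Conversely, suppose that an admissible profile has $\dist(\sigma_i,Z_i)\le0.01$ for all $i$. Each line at an auxiliary bus contributes at most $b$ to $\re\sigma$, and hence at least $b-0.01$. Its angle difference is therefore within $0.02$ of $\pm\pi/4$. So for each edge $ij$ of $G_1$, the difference $\theta_i-\theta_j$ is within $0.04$ of $\frac\pi2n_{ij}$ for some $n_{ij}\in\{0,\pm1\}$. The integers $n_{ij}$ must sum to zero around each triangular face, and therefore around every cycle. They are thus the differences of an integer function on the vertices, and the edges with $n_{ij}\ne0$ form the cut given by its parity. At a vertex of $G_0$, the number of cut edges of $G_0$ differs from $1$ by at most $0.01+9(0.01)+3(0.04)<1$. So this is a perfect matching cut.

Since $F_i\le24$, this proves the first claim. For the second, take $\phi_i=\dist(\cdot,Z_i)$ and $\varepsilon=10^{-4}/n$. If a perfect matching cut exists, \eqref{eq:scheme} and Markov's inequality give $\Phi(\hat x)\le0.01$ with probability at least $3/4$. If none exists, this never happens.

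\emph{(iii)} Take $y_e=-\jj$ and $\theta_e^{\max}=\gamma=\pi/6$, and orient the ring. The real flow on a line is the sine of its angle drop, and lies in $[-\frac12,\frac12]$. Group $3k$ consecutive lines into $k$ triples. Define two instances, one for each sign. In every triple, the first inner bus has cost $|\re\sigma|$ and the second has cost $|\re\sigma\pm1|$. All other costs are zero. A triple has zero cost exactly when its drops are $\pm(\gamma,\gamma,-\gamma)$. Drops of $\mp\gamma$ on the remaining $k$ lines close the ring, so $\Phi^\star=0$ in both instances.

Let $T_\pm$ be the total drop that the rule produces across the triples. It is the negative of the total drop across the remaining lines. At most $k/4$ of those lines can distinguish the two instances, so $\E T_+-\E T_-\le k\gamma/2$. Hence $\E[\pm T_\pm]\le k\gamma/4$ for one of the signs, say $+$.

Let $k'$ be the number of triples whose total drop is at most $\gamma/2$. Every triple has total drop at least $-3\gamma$, so $T_+\ge k\gamma/2-\frac72\gamma k'$. It follows that $\E k'\ge k/14$. By compactness, each of these $k'$ triples costs at least a positive absolute constant. Since $w(V)=16k$, the claim follows. \hfill\IEEEQED

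\end{document}
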